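\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Minimax Rank Recovery for Preference-based Centrality under Elliptical Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded preference-based centrality scores can be estimated at a dimension-free rate, but their main use is to rank a sample. We determine how accurately that ranking can be recovered, measuring error by the expected fraction of wrongly ordered pairs. The data follow an absolutely continuous elliptical distribution on $\R^d$, $d\ge3$, with unknown center and radial law, and the dissimilarity is the associated Mahalanobis distance. The minimax error is of order $\min\{1,\sqrt{d/n}\}$ when the scatter matrix is known and $\min\{1,d/\sqrt n\}$ when it is not. Both lower bounds hold for a known log-concave generator. For known scatter and fixed $d$, the minimax error is asymptotic to $m_d\sqrt{d/(6\pi n)}$, where $m_d$ is the mean distance between two random points of the unit sphere. This constant is attained uniformly over radial laws, without smoothness or moment conditions. With known scatter, ranking by empirical win rates has the optimal order over log-concave distributions, but is no better than random guessing in the worst case over all radial laws.
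\end{abstract}

\section{Introduction}
\label{sec:intro}

A centrality score is usually a means to an ordering. An analyst wants to know which observations are typical, which are peripheral, and how the rest are arranged between them. Accurate scores do not by themselves answer these questions, because observations whose scores are close can be exchanged by a very small error.

Several lines of work bear on this issue. Statistical depth supplies center--outward orderings, which for affine invariant depths follow the Mahalanobis radius in elliptical models \citep{ls93,zs00}. Ranks of estimated radii are the basis of efficient elliptical inference \citep{hp02}, and the estimation of individual radii in high dimensions is studied by \citet{dhk14}. A center of symmetry can be estimated efficiently at each fixed regular density \citep{stone75,bickel82}, and finite-sample versions are available on the line \citep{glp23}. For paired comparisons, \citet{cgz22} obtain minimax rates for full ranking under the Bradley--Terry--Luce (BTL) model, with fixed items and independent games.

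We study the ordering introduced by \citet{lz26a}. For a distribution $F$ and a dissimilarity $\delta$, their preference centrality is
\[
r_F(y)=\Pp\{\delta(Z,X)>\delta(Z,y)\},\qquad X,Z\overset{\rm i.i.d.}{\sim}F .
\]
Their CORE method projects the underlying comparisons onto a BTL scale, which gives a strictly increasing function of $r_F$. When this score is bounded and their regularity conditions hold, they estimate it with mean squared error $O_{\Pp}(\log n/n)$, a rate that does not involve the dimension. Their simulations assess recovery of the ranking, including cases with $d>n$. In the closest later work, \citet{lz26b} develop simultaneous confidence statements for this ranking. They show that coverage uniform over local shifts in a location family forces expected size of order at least $\sqrt n$, and they match this up to a factor $(\log n)^{1/2}$.

Two questions arise. Can the dimension-free guarantee be strengthened from scores to ranks? If not, what is the smallest ranking error that can be guaranteed? We answer both in the elliptical benchmark model of \citet[Section~3.3.2]{lz26a}, for absolutely continuous distributions in dimension $d\ge3$.

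The first answer is negative. Uniformly consistent ranking is possible exactly when $n/d\to\infty$ if the scatter matrix is known, and exactly when $n/d^2\to\infty$ if it is not. Restricting to log-concave distributions changes neither condition. For the second question we obtain matching finite-sample bounds and, for known scatter and fixed $d$, the exact asymptotic constant. The supremum over radial laws is taken before the limit in $n$. The radial law may therefore have structure at every scale, and efficiency theory at a fixed density does not apply. We show that irregularity at the scale relevant to ranking can be detected, and that it makes the ranking easier to recover. Finally, with known scatter, CORE has the optimal rate on the log-concave subclass but no uniform guarantee on the full class.

Section~\ref{sec:method} sets up the problem and the ranking rules. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the Supplementary Material at the end of the paper.

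\section{Method}
\label{sec:method}

\subsection{From centrality scores to a ranking problem}

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants, which may change from line to line.

\begin{assumption}[Elliptical model]
\label{ass:ell}
The observations $X_1,\dots,X_n$, $n\ge3$, are i.i.d.\ copies of $X=\mu+R\,\Sigma^{1/2}\omega$. Here $\Sigma$ is positive definite, $\omega$ is uniform on the unit sphere of $\R^d$, and $R>0$ is independent of $\omega$ with distribution $G$ and density $g$. The dissimilarity is $\delta(x,y)=|\Sigma^{-1/2}(x-y)|$.
\end{assumption}

Let $\mathcal E_d$ be the class of all such distributions. Let $\mathcal S_d$ be the subclass with $\Sigma=I_d$, which after a change of coordinates represents any known scatter matrix. Thus $\delta$ is known on $\mathcal S_d$, as it is in \citet{lz26a}. The superscript ``lc'' restricts a class to log-concave densities on $\R^d$. We also write $G$ for the distribution function of $R$, and primes on $R$ and $\omega$ denote independent copies.

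A ranking rule $\hat\pi$ is a possibly randomized map from the sample to a total order of its indices. Its Kendall loss $\ell_F(\hat\pi)$ is the fraction of the $\binom n2$ pairs that it orders differently from $r_F(X_1),\dots,r_F(X_n)$. The minimax risk over a class $\mathcal F$ is
\[
\mathcal R_n(\mathcal F)=\inf_{\hat\pi}\sup_{F\in\mathcal F}\E\,\ell_F(\hat\pi).
\]

The CORE ranking $\hat\pi_{\rm CORE}$ orders the sample by the leave-two-out win rates
\[
\hat r_j=\frac1{(n-1)(n-2)}\sum_{i\ne j}\ \sum_{l\ne i,j}\I\{\delta(X_l,X_i)>\delta(X_l,X_j)\}.
\]
This agrees with the ordering of the fitted BTL scores whenever they exist, because the score equations read $\sum_i(1+e^{\hat\theta_i-\hat\theta_j})^{-1}=\frac12+(n-1)\hat r_j$. Ties in any fitted ordering are broken arbitrarily.

\subsection{Minimum-distance ranking}

Let $\mathcal V$ be the span of $1,x_1,\dots,x_d,|x|^2$ in the model $\mathcal S_d$, and the space of polynomials of degree at most two in the model $\mathcal E_d$. Let $\mathcal A$ consist of all Boolean combinations of two sets of the form $\{q\le0\}$, $q\in\mathcal V$. Define
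\[
D(F,F')=\sup_{A\in\mathcal A}|F(A)-F'(A)|,\qquad
D_{1/2}(F,F')=\sup_{A\in\mathcal A}\big|F(A)^{1/2}-F'(A)^{1/2}\big|.
\]
Following the minimum-distance principle \citep{wolf57,yat85}, choose $F'$ in the model to minimize $D(F_n,F')$, where $F_n$ is the empirical distribution. The rule $\hat\pi_0$ ranks the observations by their Mahalanobis radii under $F'$, with smaller radii more central. Here and below, minimization means taking the first element of a fixed countable subset, dense in total variation, that comes within $1/n$ of the infimum.

\subsection{A rank-based refinement for known scatter}

Attaining the exact constant on $\mathcal S_d$ requires a better estimate of the center. For a finite signed measure $P$ on $\R$, with $\widehat P(\zeta)=\int e^{-2\pi is\zeta}dP(s)$, put
\begin{equation}
\label{eq:norm}
\|P\|_h^2=\iint e^{-\pi(s-s')^2/h^2}dP(s)\,dP(s')=h\int|\widehat P(\zeta)|^2e^{-\pi h^2\zeta^2}d\zeta .
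\end{equation}
For a radial law $G$, the quantity $\|G\|_h^2$ increases continuously from $0$ to $1$, while $\|G\|_h^2/h$ decreases. Define a scale $\tau(G)$ and an irregularity index $\iota(G)\in[0,1]$ by
\[
\|G\|_{\tau(G)}^2=n^{-1/2},\qquad \iota(G)=2-\sqrt n\,\|G\|_{2\tau(G)}^2 .
\]
The index is small when doubling the window nearly doubles the frequency of close pairs of radii. Algorithm~\ref{alg} compares it with a deterministic threshold $\eta_n\to0$, which depends only on $n$ and $d$ and is defined in \eqref{eq:eta}.

\begin{algorithm}[ht]
\caption{Refined ranking on $\mathcal S_d$}
\label{alg}
\textbf{Input:} the sample, a fraction $\alpha\in(0,1)$, and a level $L>0$.

\textbf{Step I (Pilot).} Choose $F'\in\mathcal S_d$ to minimize the distance $D+D_{1/2}/\log n$ to the empirical distribution of the first $\lceil\alpha n\rceil$ observations. Let $\mu'$ be its center, $G'$ its radial law, and $\tau=\tau(G')$.

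\textbf{Step II (Irregular case).} If $\iota(G')>\eta_n$, set $\hat\mu=\mu'$.

\textbf{Step III (Regular case).} Otherwise put $\chi(r)=\min\{(d-1)\sqrt n/r,\,6\}-6$. Let $V(b)$ be the average, over ordered pairs $i\ne j$ of the remaining observations, of
\[
\Big[12\,\I\{|X_j-b|<|X_i-b|\}+\chi(|X_i-b|/\tau)\Big]\frac{X_i-b}{|X_i-b|}.
\]
With $e_1$ the first coordinate vector, set
\[
\hat\mu=\mu'+\frac{\tau V(\mu')}{\langle V(\mu')-V(\mu'+\tau e_1),e_1\rangle},
\]
or $\hat\mu=\mu'$ if this is undefined.

\textbf{Output:} the ranking by $|X_i-\hat\mu|$, unless it differs from $\hat\pi_0$ on more than a fraction $L/\sqrt n$ of the pairs, in which case output $\hat\pi_0$.
\end{algorithm}

\begin{remark}[Origin of the score]
Step III is a one-step rank estimator with the Wilcoxon score, whose efficiency at the logistic law is classical \citep{hl63}. The term $\chi$ compensates for the movement of the directions when the center moves. It is a truncated form of the substitution used in the standard proof of Hardy's inequality.
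\end{remark}

\section{Theoretical Properties}
\label{sec:theory}

We first identify the population ordering. We then give the minimax rates and the exact constant, and compare CORE with these benchmarks.

\subsection{The population ordering}

\begin{proposition}[Center--outward ordering]
\label{prop:order}
Let $F\in\mathcal E_d$ with $d\ge3$. Then $r_F(y)$ is a non-increasing function of $\delta(y,\mu)$, and this function is strictly decreasing on $(0,2\operatorname{ess\,sup}R)$. For $d=1$ and $d=2$, there is $F\in\mathcal S_d$ whose center does not maximize $r_F$.
\end{proposition}

For $d\ge3$ the target ranking is therefore almost surely the ranking by radius. \citet{lz26a} take monotonicity as a hypothesis in their Propositions~1 and~2, and state in the accompanying text that symmetry implies it. Proposition~\ref{prop:order} shows that this implication holds exactly when $d\ge3$.

\subsection{Minimax rates of rank recovery}

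\begin{theorem}[Minimax rates]
\label{thm:rates}
For all $d\ge3$ and $n\ge3$,
\begin{align*}
c\min\{1,\sqrt{d/n}\}&\le\mathcal R_n(\mathcal S_d^{\rm lc})\le\mathcal R_n(\mathcal S_d)\le C\min\{1,\sqrt{d/n}\},\\
c\min\{1,d/\sqrt n\}&\le\mathcal R_n(\mathcal E_d^{\rm lc})\le\mathcal R_n(\mathcal E_d)\le C\min\{1,d/\sqrt n\}.
\end{align*}
The rule $\hat\pi_0$ attains both upper bounds. The lower bounds hold even if $R\omega$ is known to have density proportional to $\exp(-|x|^d)$, and the second holds even if $\mu$ is also known.
\end{theorem}

The first line rules out a dimension-free guarantee for ranks, for any procedure, even when $\delta$ is known. The second gives the cost of the affine equivariant version of the ordering, in which $\delta$ must be learned. The same sample-size thresholds apply to the Spearman correlation $\rho_S$, since $c\,\ell_F^2\le1-\rho_S\le C\ell_F$ by the inequality of \citet{dg77} and Cauchy--Schwarz.

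\subsection{The exact constant}

\begin{theorem}[Exact asymptotic minimax risk]
\label{thm:sharp}
Fix $d\ge3$ and let $m_d=\E|\omega-\omega'|$. Then
\[
\lim_{n\to\infty}\sqrt n\,\mathcal R_n(\mathcal S_d)=\kappa_d:=m_d\sqrt{\frac d{6\pi}}.
\]
The output $\hat\pi$ of Algorithm~\ref{alg} satisfies
\[
\limsup_{n\to\infty}\ \sup_{F\in\mathcal S_d}\sqrt n\,\E\,\ell_F(\hat\pi)\le\frac{\kappa_d}{\sqrt{1-\alpha}}+\frac{Cd}L .
\]
\end{theorem}

For example, $\kappa_3=4/(3\sqrt{2\pi})$, and $\kappa_d\sim\sqrt{d/(3\pi)}$ as $d\to\infty$. The least favorable distributions are large spherical shells with a logistic radial profile.

The value can be explained informally. For a smooth $g$, a small error $b$ in the center reverses a fraction of about $(\int g^2)\,\E|\langle b,\omega-\omega'\rangle|$ of the pairs. The standard deviation of a Wilcoxon estimator is proportional to $1/\int g^2$, so the unknown density cancels. This linear approximation is not uniform in $g$. Lemma~\ref{lem:dich} supplies the missing step: when the approximation fails, the pilot already ranks with error $o(n^{-1/2})$.

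\subsection{Rank recovery by CORE}

\begin{theorem}[Optimality and failure of win rates]
\label{thm:core}
Let $d\ge3$ and $n\ge3$.
\begin{enumerate}
\item[(a)] $\sup_{F\in\mathcal S_d^{\rm lc}}\E\,\ell_F(\hat\pi_{\rm CORE})\le C\sqrt{d/n}$.
\item[(b)] Suppose that $\hat\pi$ uses the data only through the indicators $\I\{\delta(Z,X_i)>\delta(Z,X_j)\}$, where $Z$ ranges over the sample and over any finite independent reference sample from $F$. Then $\sup_{F\in\mathcal S_d}\E\,\ell_F(\hat\pi)\ge1/2$.
\end{enumerate}
\end{theorem}

On log-concave spherical distributions, the worst-case risk of CORE can thus be improved by at most a constant factor. Part (b) covers the convex and spectral estimators of \citet{lz26a}, with either construction of the preferences. On the full class their worst-case risk is at least that of a random ordering at every sample size, whereas $\kappa_d/\sqrt n$ is asymptotically attainable.

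\section{Conclusion and Discussion}
\label{sec:conclusion}

In elliptical models with $d\ge3$, the dimension-free rate for preference-based scores does not extend to the induced ranking. The ranking needs a sample of order $d$ when the dissimilarity is known and of order $d^2$ when it is learned. These sample sizes suffice for every absolutely continuous radial law.

The results have three main limitations. Kendall loss counts every reversed pair equally, however close the two scores are, and the lower bounds rely on this. The exact constant concerns known scatter and fixed dimension; we have not determined it for unknown scatter, for the log-concave subclass, or for $d$ growing with $n$. Finally, the minimum-distance rules establish what is statistically possible, and we do not give an efficient way to compute them.

\appendix
\section*{Supplementary Material}
\setcounter{subsection}{0}
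\renewcommand{\thesubsection}{S.\arabic{subsection}}

Let $W$ be the first coordinate of $\omega$. For $d\ge2$ its density is $\lambda(u)\propto(1-u^2)^{(d-3)/2}$ on $(-1,1)$. We use two standard bounds for the empirical measure of $n\ge2$ observations over a class of VC dimension $v$ \citep[Sections~3 and~5.1]{bbl05}:
\begin{equation}
\label{eq:vc}
\E\sup_A|P_n(A)-P(A)|^2\le\frac{Cv}n,\qquad
\E\sup_A\big|P_n(A)^{1/2}-P(A)^{1/2}\big|^2\le\frac{Cv\log n}n .
\end{equation}
The VC dimension of $\mathcal A$ is at most $C\dim\mathcal V$.

\subsection{Proof of Proposition~\ref{prop:order}}

Take $\mu=0$ and $\Sigma=I_d$, with $d\ge2$. The cosines of the angles that $Z$ makes with $y$ and with $-X$ are independent copies $W,W'$. Conditioning on $|Z|=a$ and $|X|=b$ gives $r_F(y)=\varrho(|y|)$, where
\[
\varrho(t)=\E\,h_{R,R'}(t),\qquad h_{a,b}(t)=\Pp\Big\{tW+bW'>\frac{t^2-b^2}{2a}\Big\}.
\]
By symmetry,
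\begin{equation}
\label{eq:h}
h_{a,b}(t)=
\begin{cases}
\frac12+\frac12\Pp\{|tW+bW'|<(b^2-t^2)/(2a)\},&t\le b,\\[2pt]
\frac12\Pp\{|W+(b/t)W'|>(t-b^2/t)/(2a)\},&t\ge b.
\end{cases}
\end{equation}
For $d\ge3$ the density $\lambda$ is symmetric and unimodal, so $\Pp(|x+W|<u)$ is non-increasing in $|x|$. In each line of \eqref{eq:h}, increasing $t$ in the random sum therefore cannot increase $h_{a,b}$. Neither can increasing $t$ in the threshold. The decrease is strict while the threshold lies inside the support of the sum, that is, while $|t-b|<2a$. If $t_0>0$ is in the support of $G$, then $R,R'\in(0.9t_0,1.1t_0)$ with positive probability. Hence $\varrho$ is strictly decreasing on $(0,2t_0)$.

For $d=2$ and $v=b/(2a)<1$, conditioning on $W$ and differentiating gives
\[
h_{a,b}'(0)=0,\qquad h_{a,b}''(0)=\frac{\lambda'(v)}{2b^2}-\frac{\lambda(v)}{ab}.
\]
Let $R$ be uniform on $\{1,s\}$ and let $s\uparrow2$. The second derivative for $(a,b)=(1,s)$ tends to $+\infty$, and the other three stay bounded. So $\varrho(t)>\varrho(0)$ for some $s<2$ and $t>0$. This persists when $R$ is slightly smoothed, because $h_{a,b}(t)$ is continuous in $(a,b)$.

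For $d=1$, let $F$ be uniform on $[-2,-1]\cup[1,2]$. The point $0$ wins exactly when $X$ and $Z$ have opposite signs, so $r_F(0)=1/2$. The point $1$ wins in that case too. It also wins when both are positive and $Z-1<(X-1)/2$. Thus $r_F(1)=9/16$. \qed

\subsection{Proof of the upper bounds in Theorem~\ref{thm:rates}}

Let $U(x)=G(\delta(x,\mu))$ be the radial percentile under $F$, and define $U'(x)$ in the same way from $F'$.

\begin{lemma}
\label{lem:ident}
Let $F,F'$ both belong to $\mathcal S_d$ or both to $\mathcal E_d$. For $0<u<1$, the ellipsoids $E_u=\{U\le u\}$ and $E_u'=\{U'\le u\}$ satisfy $F(E_u\triangle E_u')\le41D(F,F')$.
\end{lemma}

\begin{proof}
Put $\epsilon=D(F,F')$, and let the centers be $0$ and $v$. The class $\mathcal A$ is closed under translation and negation. Since $F'(A+2v)=F'(-A)$ and $F(-A)=F(A)$,
\[
|F'(A+2v)-F'(A)|\le2\epsilon\qquad(A\in\mathcal A).
\]
If the translates $A+sv$ are nested in $s$, it follows that $F'(A\triangle(A+v))\le2\epsilon$.

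Let $A=\{q\le0\}$ or $\{q<0\}$, with $q\in\mathcal V$ convex in the direction $v$. Then $A=A^+\cap A^-$, where $A^\pm=A\cup\{\pm\partial_vq>0\}\in\mathcal A$. By convexity, $A^\pm$ is stable under movement in the direction $\pm v$, so its translates are nested. Therefore $F'(A\triangle(A+v))\le4\epsilon$. As $\partial_v^2q$ is constant, taking complements covers every $q\in\mathcal V$. For a general $A\in\mathcal A$ the bound becomes $8\epsilon$. The recentered distribution $F''(A)=F'(A+v)$ thus satisfies $D(F,F'')\le9\epsilon$.

Write $E_u=\{q\le1\}$ and $E''=E_u'-v=\{q''\le1\}$, with quadratic forms $q,q''$. Let $K$ be the cone $\{q\le q''\}$. Radius and direction are independent under each of $F$ and $F''$, so
\[
F(E_u\setminus E'')=F(E_u\cap K)-F(E''\cap K)\le uF(K)-uF''(K)+9\epsilon\le18\epsilon .
\]
The complementary cone gives $F(E''\setminus E_u)\le18\epsilon$. Finally, $F(E''\triangle E_u')\le\epsilon+4\epsilon$.
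\end{proof}

Let $\Delta_i=|U(X_i)-U'(X_i)|$ and $D_n=D(F_n,F)$. By Lemma~\ref{lem:ident},
\[
\frac1n\sum_i\Delta_i=\int_0^1F_n(E_u\triangle E_u')\,du\le41D(F,F')+D_n .
\]
A pair that is misordered or tied by the radii of $F'$ satisfies $|U(X_i)-U(X_j)|\le2\max(\Delta_i,\Delta_j)$. For each $i$, at most $n(4\Delta_i+D_n)$ indices $j$ satisfy $|U(X_j)-U(X_i)|\le2\Delta_i$. The loss is therefore at most $C\{D(F,F')+D_n\}$. The minimum-distance fit has $D(F,F')\le2D_n+1/n$, so \eqref{eq:vc} gives
\begin{equation}
\label{eq:second}
\E\,\ell_F(\hat\pi_0)^2\le C\dim\mathcal V/n .
\end{equation}
This proves both upper bounds. \qed

\subsection{Proof of the lower bounds in Theorem~\ref{thm:rates}}

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with density $f(x)\propto\exp(-|x|^d)$, so that $|\xi_i|^d$ is standard exponential. We observe $X_i=S_\vartheta\xi_i$ and must order the values $|\xi_i|$. The maps $S_\vartheta$ are as follows.
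\begin{itemize}
\item For known scatter, $S_\vartheta x=x+\vartheta$. Put $e(x)=\gamma(x)=x/|x|$ and $I=2d$.
\item For unknown scatter, write $x=(a,b)$ with $a\in\R^{\lfloor d/2\rfloor}$, and let $S_\vartheta(a,b)=(a,b+\vartheta a)$ for a matrix $\vartheta$. Put $e(x)=(a/|a|,0)$, $\gamma(x)=ba^\top/(|a||b|)$ and $I=2$.
\end{itemize}
In both cases the maps preserve volume and $S_\vartheta S_{\vartheta'}=S_{\vartheta+\vartheta'}$. For a fixed $\gamma=\gamma(x)$, the Fisher information for $s$ in $S_{s\gamma}\xi_1$ is $d\,\E|\xi_1|^{2d-2}$ in the first case and $2d/(d+2)$ in the second. It is thus at most $I$. Set
\[
t=\tfrac1{10}\min\{1/d,(nI)^{-1/2}\}.
\]
Applying $S_{t\gamma}$ to $\xi_3,\dots,\xi_n$ changes their joint law by at most $t\sqrt{nI}/2\le1/4$ in total variation.

We use the averaging device of Hunt and Stein. Give $\vartheta$ the uniform prior on a cube so large that a shift of norm at most one changes the prior by at most $1/4$ in total variation. For a given rule, let $\psi(x_1,x_2)$ be the probability that it declares observation 1 more central than observation 2, given $(\xi_1,\xi_2)=(x_1,x_2)$. Define
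\[
\Psi(x_1,x_2)=(y_1,y_2),\qquad y_i=S_{t\gamma(x_1)}x_i .
\]
Applying this map to all the $\xi_i$ has the same effect on the data as shifting $\vartheta$. The two total variation bounds therefore give $|\psi\circ\Psi-\psi|\le1/2$. Moreover, $\Psi$ is injective with Jacobian at least one. Indeed, its first component pushes $x_1$, or the block $b_1$ for fixed $a_1$, radially outward by a constant, and its second component preserves volume in $x_2$.

Let $\mathcal B$ be the set of pairs with
\[
1\le|x_1|^d\le2,\qquad|x_1|<|x_2|<(1+t/10)|x_1|,\qquad|\langle x_2,e(x_1)\rangle|\le|x_2|/10,
\]
and, in the second case, $1/2\le|a_1|/|b_1|\le2$. The conditions on directions have positive probability for each $d$, and this probability tends to one as $d\to\infty$. The independent conditions on radii have probability at least $ctd$. Hence $\Pp(\mathcal B)\ge ctd$.

On $\mathcal B$ we have $|y_1|=|x_1|+t$ in the first case and $|y_1|^2\ge|x_1|^2+2t|a_1||b_1|$ in the second. In both cases,
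\[
|y_1|^2\ge(1+0.8t)|x_1|^2,\qquad|y_2|^2\le(1+0.3t)|x_2|^2\le(1+0.3t)^2|x_1|^2 .
\]
So $\Psi$ reverses the order of the two radii. Also $|y_i|^d\le(1+t)^d|x_i|^d\le4$, which gives $f(y_i)\ge e^{-4}f(x_i)$. The probability of misordering the pair is therefore at least
\[
\int_{\mathcal B}(1-\psi)\,f^{\otimes2}+\int_{\Psi(\mathcal B)}\psi\,f^{\otimes2}
\ge e^{-8}\int_{\mathcal B}(1-\psi+\psi\circ\Psi)\,f^{\otimes2}\ge ctd .
\]
The same prior works for every pair. Averaging over pairs proves both lower bounds. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:sharp}}

Fix $T>0$ and consider the location family generated by $f(x)\propto\operatorname{sech}^2\{(|x|-T)/2\}$. It is differentiable in quadratic mean, with information matrix $i_TI_d$, where
\[
i_T=d^{-1}\E\tanh^2\{(R-T)/2\}.
\]
The sample mean provides uniformly consistent tests. Put a standard normal prior on $\mu$, and condition on $X_3,\dots,X_n$. By the Bernstein--von Mises theorem \citep[Theorem~10.1]{vdv98}, there are centerings $\bar\mu_n$ such that the posterior law $\Pi_n$ of $\sqrt n(\mu-\bar\mu_n)$ converges in total variation, in probability, to the law of $N\sim N(0,I_d/i_T)$.

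After translation by $\bar\mu_n$, the conditional Bayes error for ordering the first two observations is
\[
B_n=\iint\min_\pm\int f(x_1^z)f(x_2^z)\,\I\{\pm(|x_2^z|-|x_1^z|)>0\}\,d\Pi_n(z)\,dx_1dx_2,
\qquad x_i^z=x_i-\frac z{\sqrt n}.
\]
Substitute $x_1=r\omega$ and $x_2=(r+s/\sqrt n)\omega'$. Then $\sqrt n(|x_2^z|-|x_1^z|)\to s+\langle z,\omega-\omega'\rangle$. A symmetric continuous variable $Y$ satisfies $\int\min_\pm\Pp\{\pm(s+Y)>0\}\,ds=\E|Y|$. Passing to subsequences along which $\Pi_n$ converges almost surely, Fatou's lemma gives
\[
\liminf_n\sqrt n\,\E B_n\ge\Big(\int g^2\Big)\E|\langle N,\omega-\omega'\rangle|
=m_d\sqrt{\frac2{\pi i_T}}\int g^2 .
\]
Every pair has the same Bayes error, so $\mathcal R_n(\mathcal S_d)\ge\E B_n$. The density of $R-T$ is proportional to $(1+s/T)_+^{d-1}\operatorname{sech}^2(s/2)$. As $T\to\infty$ it converges in $L^1$ and $L^2$ to the standard logistic density. Thus $i_T\to1/(3d)$ and $\int g^2\to1/6$, and the bound tends to $\kappa_d$. \qed

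\subsection{Proof of the upper bound in Theorem~\ref{thm:sharp}}

In this section $d$ is fixed, and we translate so that $F\in\mathcal S_d$ has center $0$. Let $k_F(b)$ be the probability that two independent draws are ordered differently by $|x|$ and $|x-b|$. This is the probability that their bisector separates $0$ from $b$, so $k_F$ is non-decreasing along rays. Let $F'\in\mathcal S_d$ have center $\mu'$ and radial law $G'$. The counting argument after Lemma~\ref{lem:ident}, applied to $F$ in place of $F_n$, gives
\begin{equation}
\label{eq:pilot}
k_F(\mu')\le CD(F,F').
\end{equation}
Call the pair $(F,F')$ \emph{close} if $D_{1/2}(F,F')\le n^{-2/5}$, and define
\begin{equation}
\label{eq:eta}
\eta_n=\sup_{(F,F')\ {\rm close}}\min\{\sqrt n\,k_F(\mu'),\ \iota(G')\}.
\end{equation}
The next three lemmas concern arbitrary sequences of close pairs, indexed by $n$ or by a subsequence. We rescale space so that $\tau(G')=1$.

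\begin{lemma}[Irregular radial laws are easier]
\label{lem:dich}
Uniformly in $h>0$, $\|G\|_h=(1+o(1))\|G'\|_h+o(n^{-1/4})$. Moreover, $\eta_n\to0$.
\end{lemma}

\begin{proof}
Write $A\simeq B$ if $A=(1+o(1))B+o(n^{-1/4})$ uniformly in $h$. Let $t=|\mu'|$, and let $G_t$ be the law of $|X-\mu'|$ under $F$. Spherical shells belong to $\mathcal A$, so $|G_t(H)^{1/2}-G'(H)^{1/2}|\le n^{-2/5}$ for every interval $H$. The kernel in \eqref{eq:norm} is a probability mixture of the kernels $\I\{|s-s'|\le u\}$. Replacing one factor of $G_t\otimes G_t$ at a time, the triangle inequality in $L^2$ gives
\begin{equation}
\label{eq:match}
\big|\,\|G_t\|_h-\|G'\|_h\big|\le2n^{-2/5}.
\end{equation}
If $t=0$, then $G_t=G$ and $k_F(\mu')=0$, so we may assume $t>0$.

Let $\Lambda_t$ be the law of $tW$, and put $M=n^{1/10}$. Given $R=r\ge Mt$, the variable $|X-\mu'|$ has density
\[
\frac s{rt}\,\lambda\Big(\frac{r^2+t^2-s^2}{2rt}\Big),\qquad r-t\le s\le r+t .
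\]
For $d\ge3$, $\lambda$ is uniformly continuous on $[-1,1]$. The displayed density therefore differs from $t^{-1}\lambda((s-r)/t)$ by at most $o(1)\,t^{-1}\I\{|s-r|\le t\}$. The function $t^{-1}\I_{[-t,t]}$ is bounded by a constant depending on $d$ times the sum of the two translates by $\pm t/2$ of the density of $\Lambda_t$. The norm $\|\cdot\|_h$ is translation invariant, is bounded by total mass, and satisfies $\|P\|_h\le\|P'\|_h$ when $|P|\le P'$. Consequently
\[
\|G_t-G*\Lambda_t\|_h\le o(1)\|G*\Lambda_t\|_h+2G(Mt).
\]
The halfspace $\{\langle x,\mu'/t\rangle\le t\}$ has $F'$-probability $1/2$. Hence
\[
G(Mt)\,\Pp(0<W\le1/M)\le\Pp(0<RW\le t)\le D(F,F')\le2n^{-2/5},
\]
and $G(Mt)=O(n^{-3/10})$. With \eqref{eq:match}, this shows $\|G'\|_h\simeq\|G*\Lambda_t\|_h$. The same holds with $F$ and $F'$ exchanged. Convolution with a probability measure cannot increase the norm, so
\begin{equation}
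\label{eq:chain}
\|G'\|_h\simeq\|G*\Lambda_t\|_h\le\|G\|_h\simeq\|G'*\Lambda_t\|_h\le\|G'\|_h .
\end{equation}
All these quantities are thus equivalent, which proves the first assertion.

For the second, it suffices to show that $\iota(G')\to0$ along any sequence on which $\sqrt n\,k_F(\mu')$ is bounded away from zero. We have
\[
k_F(\mu')\le\Pp(|R-R'|\le2t)\le e^{4\pi}\|G\|_t^2 .
\]
With $h=\min(t,1)$, it follows that eventually $\sqrt n\|G'\|_h^2\ge c_0$ for some $c_0\in(0,1]$. Let $\zeta_n$ have density proportional to $|\widehat{G'}(\zeta)|^2e^{-\pi h^2\zeta^2}$. By \eqref{eq:chain},
\[
\E|\widehat\Lambda_1(t\zeta_n)|^2=\|G'*\Lambda_t\|_h^2/\|G'\|_h^2\to1 .
\]
Outside any neighborhood of zero, $|\widehat\Lambda_1|$ is bounded away from one. So $t\zeta_n\to0$ in probability, and hence $h\zeta_n\to0$. For $s\ge h$,
\begin{equation}
\label{eq:scale}
\|G'\|_s^2=\frac sh\,\|G'\|_h^2\ \E\,e^{-\pi(s^2-h^2)\zeta_n^2}.
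\end{equation}
Taking $s=2h/c_0$ gives $\sqrt n\|G'\|_s^2\ge2-o(1)$. Since $\tau(G')=1$, eventually $s>1$, that is, $h>c_0/2$. Therefore $\zeta_n\to0$ in probability. Using \eqref{eq:scale} with $s=1$ and $s=2$ gives $\iota(G')\to0$.
\end{proof}

\begin{lemma}[The regular case]
\label{lem:flat}
Suppose $\iota(G')\to0$. Then $\sqrt n\,\Pp(R-R'\in H)-\operatorname{length}(H)\to0$, uniformly over intervals $H$ in any fixed bounded set. Also $\sqrt n\,G(M)^2\to0$ for each fixed $M$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:dich} gives $\sqrt n\|G\|_1^2\to1$ and $\sqrt n\|G\|_2^2\to2$. By \eqref{eq:norm}, the measures $\sqrt n|\widehat G(\zeta)|^2e^{-\pi\zeta^2}d\zeta$ then converge weakly to the unit mass at zero. Let $\nu_n$ be $\sqrt n$ times the law of $R-R'$. By Fourier inversion, $\int e^{-\pi(s-x)^2}d\nu_n(s)$ is bounded uniformly in $n$ and $x$, and tends to one for each $x$. The masses of unit intervals are thus uniformly bounded. Every vague limit of $\nu_n$ is a tempered measure whose convolution with $e^{-\pi s^2}$ equals one, and Fourier transformation identifies it as Lebesgue measure. This proves the first assertion.

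Let $u_n$ be the convolution of $n^{1/4}G$ with $\sqrt2e^{-2\pi s^2}$. By Plancherel's identity, $u_n$ is bounded in $L^2$, and $u_n(\cdot+j)-u_n\to0$ in $L^2$ for each integer $j$. Any fixed number of consecutive unit intervals therefore carry asymptotically equal parts of $\int u_n^2$. This forces $\int_0^1u_n^2\to0$. On $[0,1]$ we have $u_n\ge e^{-2\pi(M+1)^2}n^{1/4}G(M)$, and the second assertion follows.
\end{proof}

\begin{lemma}[The one-step estimator]
\label{lem:step}
Suppose $\iota(G')\to0$ and $\sqrt n\,k_F(\mu')=O(1)$. With $F'$ held fixed, the estimator $\hat\mu$ of Step III satisfies, for every $L$,
\[
\limsup_n\E\min\{\sqrt n\,k_F(\hat\mu),2L\}\le\kappa_d/\sqrt{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Choose $M_n\to\infty$ with $M_n=o(\sqrt n)$ and $\sqrt n\,G(M_n)^2\to0$. Write $R_i^b=|X_i-b|$ and $\omega_i^b=(X_i-b)/R_i^b$, omitting the superscript when $b=0$. The deterministic expansions below are uniform for bounded $b$.

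\emph{Reversed pairs.} A pair can change order only if $|R_1-R_2|\le2|b|$. Such pairs with a radius below $M_n/2$ have probability at most $G(M_n)^2=o(n^{-1/2})$. For the others, $R_i^b=R_i-\langle b,\omega_i\rangle+o(1)$ and $\omega_i^b=\omega_i+o(1)$ uniformly. Directions are independent of radii, so Lemma~\ref{lem:flat} gives
\begin{gather}
\sqrt n\,k_F(b)=\E|\langle b,\omega-\omega'\rangle|+o(1),\label{eq:k}\\
\sqrt n\,\E\big[(\I\{R_2^b<R_1^b\}-\I\{R_2<R_1\})\,\omega_1^b\big]
=-\E[\langle b,\omega-\omega'\rangle\omega]+o(1)=-\frac bd+o(1).\label{eq:I}
\end{gather}
By \eqref{eq:k} and monotonicity along rays, $\mu'$ is bounded.

\emph{The mean of $V(b)$.} Put
\[
w=(d-1)\sqrt n/R,\qquad J_0=12G(R)-6,\qquad J=12G(R)+\chi(R)=J_0+\min(w,6).
\]
On $R_1>M_n$ we have $\E(\omega_1^b\mid R_1)=-(d-1)b/(dR_1)+O(R_1^{-2})$. Also $\E[G(R);R\le M_n]=o(n^{-1/2})$. With $A_n=\E[12G(R)w;R>M_n]$, it follows that
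\begin{equation}
\label{eq:II}
12\sqrt n\,\E[\I\{R_2<R_1\}\omega_1^b]=-A_nb/d+o(1+A_n).
\end{equation}
The field $\chi(|x|)x/|x|$ vanishes for $|x|\le r_0=(d-1)\sqrt n/6$. It is $O(n^{-1/2})$-Lipschitz, with second derivatives $O(1/n)$ off the sphere of radius $r_0$. Moreover,
\[
\Pp(|R-r_0|\le|b|)^2\le\Pp(|R-R'|\le2|b|)\to0 .
\]
By spherical symmetry, the mean derivative of the field is $I_d/d$ times its mean divergence. Taylor expansion gives
\begin{equation}
\label{eq:III}
\sqrt n\,\E[\chi(R_1^b)\omega_1^b]=-\frac bd\,\E\Big[w\chi(R)-\frac{w^2}{d-1};\,w<6\Big]+o(1).
\end{equation}
Combining \eqref{eq:I}--\eqref{eq:III}, we obtain $\sqrt n\,\E V(b)=-\beta_nb/d+o(1+A_n)$, where
\[
\beta_n=12+\E[wJ;R>M_n]-\frac{\E[w^2;w<6]}{d-1}=A_n+O(1).
\]

\emph{The information bound.} On $w<6$, since $d\ge3$,
\[
2wJ-\frac{2w^2}{d-1}-J^2=\frac{d-3}{d-1}\,w^2-J_0^2\ge-J_0^2 .
\]
On $w\ge6$ we have $J\ge0$, so $2wJ-J^2\ge12J-J^2=36-J_0^2$. Now $\E J_0^2=12$, $J$ is bounded, and $G(M_n)\to0$. Therefore $2\beta_n-\E J^2\ge12-o(1)$. In particular $\beta_n\ge6-o(1)$, so the error $o(1+A_n)$ is $o(\beta_n)$. Since $(2\beta-12)/\beta^2\le1/12$ for all $\beta>0$,
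\begin{equation}
\label{eq:info}
\E J^2/\beta_n^2\le1/12+o(1).
\end{equation}

\emph{Fluctuations.} For any bounded deterministic sequence $b$, the difference $V(b)-V(0)$ is a U-statistic whose kernel is bounded and tends to zero in probability. Its variance is thus $o(1/n)$, and
\[
\sqrt n\,V(b)=\sqrt n\,V(0)-\beta_nb/d+o_{\Pp}(\beta_n).
\]
The H\'ajek projection of $V(0)$ is the average of the bounded centered vectors $J(R_i)\omega_i$, which have covariance $(\E J^2)I_d/d$. The remainder is $O_{\Pp}(1/n)$. Using the last display at $b=\mu'$ and $b=\mu'+e_1$ gives
\[
\hat\mu=d\sqrt n\,V(0)/\beta_n+o_{\Pp}(1).
\]
By the central limit theorem and \eqref{eq:info}, $\hat\mu$ is tight, and each subsequential limit is $N(0,\sigma^2I_d)$ with $\sigma^2\le d/\{12(1-\alpha)\}$. By \eqref{eq:k}, the corresponding limit law of $\sqrt n\,k_F(\hat\mu)$ has mean $\sqrt{2/\pi}\,\sigma m_d\le\kappa_d/\sqrt{1-\alpha}$.
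\end{proof}

We now complete the proof of the theorem. By \eqref{eq:vc}, the pilot satisfies $D(F,F')=O_{\Pp}(n^{-1/2})$ and $D_{1/2}(F,F')=O_{\Pp}(n^{-1/2}\log n)$, uniformly in $F$. Fix $B$, and condition on a pilot that is close to $F$ and has $D(F,F')\le B/\sqrt n$. In Step II, \eqref{eq:eta} gives $\sqrt n\,k_F(\hat\mu)\le\eta_n\to0$. In Step III, \eqref{eq:pilot} shows that Lemma~\ref{lem:step} applies. That lemma holds along every sequence of such pairs, and hence uniformly over them. Letting $B\to\infty$,
\begin{equation}
\label{eq:trunc}
\limsup_n\sup_F\E\min\{\sqrt n\,k_F(\hat\mu),2L\}\le\kappa_d/\sqrt{1-\alpha}.
\end{equation}

Let $k_n(b)$ be the fraction of sample pairs misordered or tied by $|x-b|$. As $b$ varies, these sets of pairs form a class of VC dimension $O(d)$. Write $k_n(b)$ as the average, over all matchings, of the empirical frequency among $\lfloor n/2\rfloor$ independent pairs. Then \eqref{eq:vc} and Minkowski's inequality give
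\[
\sup_b\{k_n(b)^{1/2}-k_F(b)^{1/2}\}_+=o_{\Pp}(n^{-1/4})
\]
uniformly in $F$. So \eqref{eq:trunc} also holds with $k_n$ in place of $k_F$.

Finally, put $Y=\sqrt n\,\ell_F(\hat\pi_0)$. The triangle inequality for Kendall distance shows that the output $\hat\pi$ satisfies
\[
\sqrt n\,\ell_F(\hat\pi)\le\min\{\sqrt n\,k_n(\hat\mu),2L\}+3Y\,\I\{Y>L/2\}.
\]
Indeed, when $Y\le L/2$, an accepted ranking has scaled loss at most $3L/2$, and a rejected one is worse than $\hat\pi_0$. In all cases the scaled loss of the output is at most $Y+L$. By \eqref{eq:second}, the last term in the display has expectation at most $Cd/L$. This proves the bound for Algorithm~\ref{alg}. Letting $L\to\infty$ and $\alpha\to0$ gives $\limsup_n\sqrt n\,\mathcal R_n(\mathcal S_d)\le\kappa_d$. \qed

\subsection{Proof of Theorem~\ref{thm:core}}

(a) We have $\lambda\ge c\sqrt d$ on $|u|\le1/(2\sqrt d)$. Hence, for $0\le s\le1$, the density of $W+sW'$ is at least $c\sqrt d$ on $[0,1/(4\sqrt d)]$. In the second line of \eqref{eq:h}, the threshold is at most $(t-b)/a$ and has derivative at least $1/(2a)$. Keeping only the decrease caused by the threshold, Fatou's lemma gives, for almost every $t$,
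\[
-\varrho'(t)\ge c\,\E\Big[\frac{\sqrt d}R\,\I\Big\{0<t-R'<\frac R{4\sqrt d}\Big\}\Big].
\]
A log-concave spherical density is radially non-increasing. So $g(s)\ge(s/t)^{d-1}g(t)\ge g(t)/e$ for $t-t/d\le s\le t$. Together with $\Pp(R\le2\E R)\ge1/2$, this yields
\[
-\varrho'(t)\ge c\,g(t)\min\Big\{1,\frac t{\sqrt d\,\E R}\Big\}.
\]
Integrate this inequality between the two radii, and condition on the smaller one. For $\Delta=|r_F(X_1)-r_F(X_2)|$ we obtain
\[
\Pp(\Delta\le x)\le Cx\,(1+\sqrt d\ \E R\ \E R^{-1}).
\]
For an integrable log-concave function $\phi$ on $[0,\infty)$, the function $p\mapsto\Gamma(p)^{-1}\int_0^\infty r^{p-1}\phi(r)\,dr$ is log-concave for $p\ge1$ \citep{borell73}. Taking $p=d-1,d,d+1$ gives $\E R\ \E R^{-1}\le d/(d-1)$. Thus $\Pp(\Delta\le x)\le Cx\sqrt d$.

Given $X_1,X_2$, the mean of $\hat r_1-\hat r_2$ is within $C/n$ of $r_F(X_1)-r_F(X_2)$. Changing any other observation alters $\hat r_1-\hat r_2$ by at most $C/n$. By the bounded differences inequality, the pair is misordered or tied with conditional probability at most $Ce^{-cn\Delta^2}$. The expectation of this bound is at most $C\sqrt{d/n}$.

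(b) Take $R=1+\epsilon S$, with $S$ uniform on $[0,1]$, and construct the samples for all $\epsilon$ from the same variables $(S_i,\omega_i)$. The finitely many distance comparisons among the directions almost surely have no ties. As $\epsilon\to0$, the observed comparisons therefore equal those of the directions with probability tending to one. The target ranking is that of the $S_i$, which is uniform and independent of the directions. Hence the risk tends to $1/2$. \qed

\end{document}
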